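# Limit laws for the largest eigenvalue of incomplete Wigner spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each eigenvalue of an $N\times N$ Wigner matrix is kept independently with probability $f(N)$, where $f$ has a limit and is regularly varying of index $-a$, $0\le a<1$. The entries have a fixed law, centered if integrable, and no moment is assumed finite. We find all nondegenerate limit laws of the largest remaining eigenvalue under affine normalization, together with their domains of attraction. They are decided by $x^4f(x^2)\mathbb P(|H_{12}|>x)$ as $x\to\infty$. If this tends to zero, the law is the thinned Tracy–Widom distribution, or the Weibull distribution when $f\to0$. A positive finite limit gives a deformed Fréchet law. An infinite limit gives a Fréchet law, provided the tail is regularly varying of negative index. In all other cases there is no nondegenerate limit. For $f\to0$ the entries may be real, complex or quaternion. When $f$ has a positive limit we use the theorem of Lee and Yin, and take real entries or complex entries with vanishing pseudo-variance.

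## I. Introduction

For independent, identically distributed variables, the limit laws of the maximum are completely known. They are of Gumbel, Fréchet or Weibull type, and Gnedenko gave necessary and sufficient conditions for each [1]. Eigenvalues are strongly correlated, and in the Gaussian ensembles the largest one follows instead the Tracy–Widom (TW) distributions [2]. Several models connect the two situations, among them Johansson's interpolation between Gumbel and TW [3].

Bohigas, de Carvalho and Pato [4] proposed two such models. In one, each eigenvalue of a Gaussian ensemble survives with probability $f$, and the law of the largest survivor passes from TW to Weibull as $f$ decreases. In the other, the matrix is multiplied by a random factor, and TW competes with the normal law. Bothner and Buckingham [5] made the Weibull limit rigorous and computed the left tails of the thinned laws. These works treat Gaussian entries, and let $N\to\infty$ before $f\to0$.

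For non-Gaussian entries the known results concern complete spectra. Regularly varying tails of index $\mu<4$ give the Fréchet law [6,7,8]. Lee and Yin [9] proved that TW holds if and only if the tail is $o(x^{-4})$. For real, symmetrically distributed entries with tail asymptotic to $cx^{-4}$, Diaconu [10] found a deformed Fréchet law, which Han [11] extended to sparse and band matrices.

The aim here is the analogue of Gnedenko's theorem for the thinned model, with an arbitrary entry law and with $f$ allowed to decay like $N^{-a}$, $a<1$. The result is Theorem 1 at the end of Sec. IV. It gives the exact condition for the laws of [4] to appear, identifies the laws that replace them, and shows that there are no others. For $f=N^{-a}$ with $0<a<1$, for example, the Weibull law holds if and only if the tail of the entries is $o(x^{-(4-2a)})$. To our knowledge the completeness of the list is new even for $f=1$. Section V draws the consequence for the disordered model.

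Several ideas are borrowed. The separation and resampling of large entries appears in [9,11,12], and the outlier position $y+1/y$ in [8,13]. The resolvent bootstrap and the exclusion of eigenvalues outside the spectrum follow [14]. Estimating moments of the self-consistent equation comes from [15], and bounds free of logarithms were obtained for light tails in [16]. The peaks of Sec. IV are a one-sided form of Pólya peaks [17]. Three things have to be added. We count eigenvalues with error $o(1/f)$, however slowly $f$ decays. We control a growing number of large entries at the edge. Finally, we deduce regularity of the tail from the existence of a limit.

Let $\mathbb F=\mathbb R,\mathbb C,\mathbb H$ for $\beta=1,2,4$. Let $X$ be an $\mathbb F$-valued random variable, not identically zero, whose law does not depend on $N$. We assume $\mathbb EX=0$ if $\mathbb E|X|<\infty$, and normalize $\mathbb E|X|^2=1$ if the variance is finite. With independent copies $X_{ij}$ and a constant $c_0\ge0$, define

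$$H_{ij}=\overline{H_{ji}}=X_{ij}\quad(i<j),\qquad H_{ii}=c_0\,\mathrm{Re}\,X_{ii}. \tag{1}$$

The three Gaussian ensembles are special cases. Eigenvalues and dimensions are counted over $\mathbb F$, so a Kramers pair counts once.

The survival probability $f=f(N)\in(0,1]$ is given by a measurable function such that, as $x\to\infty$,

$$f(tx)/f(x)\to t^{-a}\quad(t>0),\qquad 0\le a<1,\qquad f(x)\to f_\infty . \tag{2}$$

If $f_\infty>0$ we assume that $\beta=1$, or that $\beta=2$ and $\mathbb EX^2=0$ whenever the variance is finite. This restriction serves only to quote [9]. We write

$$k=1/f,\qquad n=Nf,\qquad M(N)=\tfrac12N^2f(N),\qquad\gamma=4-2a,$$

$$\bar F(x)=\mathbb P(|X|>x),\qquad g(x)=M(x^2)\bar F(x)=\tfrac12x^4f(x^2)\bar F(x).$$

Let $\mathcal N_H(x)$ be the number of eigenvalues of $H$ larger than $x$. The largest survivor $\Lambda$, set to $-\infty$ if there is none, satisfies

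$$\mathbb P(\Lambda\le x)=\mathbb E(1-f)^{\mathcal N_H(x)} . \tag{3}$$

For nonnegative integers, $|(1-f)^i-(1-f)^j|\le f|i-j|$. An error $o_P(k)$ in the count therefore does not affect the limit of (3). Here $o_P$ and $O_P$ denote orders in probability.

Let $E_\beta(l,s)$ be the limiting Gaussian-ensemble probability that exactly $l$ of the points $N^{2/3}(\lambda_j/\sqrt N-2)$ exceed $s$. The distributions of [4] are

$$\hat e_\beta(s,f)=\sum_{l\ge0}(1-f)^lE_\beta(l,s/f^{2/3}),\qquad \hat e_\beta(s,0)=\exp\Big[-\frac{2}{3\pi}(-s)_+^{3/2}\Big]. \tag{4}$$

Besides standard facts on regular variation and extremal types [1,17], we quote two results.

The first is Theorem 1.2 of [9]. For $\beta=1$, or $\beta=2$ with $\mathbb EX^2=0$, the condition $x^4\bar F(x)\to0$ implies that any fixed number of largest eigenvalues, rescaled as above, have the same joint limit as in the Gaussian ensemble.

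The second is a norm bound. Let $A$ be self-adjoint with independent centered entries on and above the diagonal, of modulus at most $\delta$, and with off-diagonal variances at most $v/N$. Then, with an absolute constant $C_0$ and probability tending to one,

$$\|A\|\le C_0\big(\sqrt v+\delta\sqrt{\log N}\big). \tag{5}$$

For real matrices this follows from Corollary 3.12 and Remark 3.13 of [18]. In general, apply the real case to the symmetric dilation of each real component of the strictly upper triangular part.

## II. Matrices with small entries

In this section $A$ is self-adjoint with independent centered entries on and above the diagonal. For some fixed $0<c<1/2$, all entries have modulus at most $N^{-c}$, and

$$\mathbb E|A_{ij}|^2=\frac1N,\qquad N\,\mathbb E|A_{ij}|^4\le\tau\quad(i\ne j),\qquad \mathbb EA_{ii}^2\le \frac CN . \tag{6}$$

Necessarily $\tau\ge1/N$. We shall count the eigenvalues near the edge on any scale $\omega$ with

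$$\omega\to0,\qquad N\omega^{3/2}\to\infty,\qquad\tau\le N^{-c}\omega . \tag{7}$$

An event is *overwhelming* if the probability of its complement decays faster than every power of $N$.

Let $z=x+\mathrm i\eta$ with $1\le x\le x_0$ and $N^{-1+c_1}\le\eta\le1$, where $x_0$ and $c_1>0$ are fixed. All estimates are uniform in such $z$. Put

$$h=\frac1{N\eta},\qquad G=(A-z)^{-1}=\mathrm{Re}\,G+\mathrm i\,\mathrm{Im}\,G,\qquad w=\frac1N\sum_iG_{ii}.$$

To treat the three classes together, $\mathrm i$ is an extra imaginary unit commuting with $\mathbb F$, and $|u+\mathrm iv|^2=|u|^2+|v|^2$ for $u,v\in\mathbb F$. The matrices $\mathrm{Re}\,G$ and $\mathrm{Im}\,G$ are self-adjoint over $\mathbb F$. Thus $G_{ii}$ is an ordinary complex number, and the Ward identity $\sum_j|G_{ij}|^2=\mathrm{Im}\,G_{ii}/\eta$ holds.

Let $G^{(i)}$ be the resolvent with row and column $i$ removed, and set

$$w_i=\frac1N\sum_{j\ne i}G^{(i)}_{jj},\quad Q_i=\sum_{j,l\ne i}A_{ij}G^{(i)}_{jl}A_{li},\quad Z_i=Q_i-w_i-A_{ii},\quad\Delta_i=w-w_i .$$

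If $\mathbb E_i$ denotes the average over row $i$, then $\mathbb E_iZ_i=0$. The Schur complement formulas read

$$\frac1{G_{ii}}=-z-w_i-Z_i,\qquad G_{ij}=-G_{ii}\sum_{l\ne i}A_{il}G^{(i)}_{lj},\qquad G^{(i)}_{jl}=G_{jl}-\frac{G_{ji}G_{il}}{G_{ii}}, \tag{8}$$

for $j,l\ne i$. With the Ward identity they give

$$|\Delta_i|\le h\frac{\mathrm{Im}\,G_{ii}}{|G_{ii}|}=h|G_{ii}|(\eta+\mathrm{Im}\,Q_i), \tag{9}$$

$$P(w):=1+zw+w^2=\frac1N\sum_iG_{ii}(\Delta_i-Z_i). \tag{10}$$

The roots of $P$ are $m$ and $1/m$, where $m(z)$ is the Stieltjes transform of the semicircle law. Here $|m|\le1$, and $|m|$ is bounded away from zero on our domain. Let

$$\alpha=|m-1/m|=|z^2-4|^{1/2},\qquad d=\min(|w-m|,|w-1/m|).$$

Then

$$\max\{d^2,\tfrac13d(d+\alpha)\}\le|P(w)|\le d(d+\alpha),\qquad \mathrm{Im}\,w\le\mathrm{Im}\,m+d . \tag{11}$$

For $x\le2$ we also have

$$|w-m|\le4d. \tag{12}$$

Indeed, if $1/m$ is the nearer root, then $d\ge\eta+\mathrm{Im}\,m$. Since $\mathrm{Re}(z^2-4)<0$, it follows that $\alpha\le\sqrt2\,\mathrm{Im}(m-1/m)\le2\sqrt2\,d$.

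**A first estimate.** Put $\psi=N^{-c/2}+h^{1/3}$. Condition on the $i$th minor and suppose that the entries of $G^{(i)}$ have modulus at most 2. By the Bernstein inequality and the Ward identity, each partial sum of $\sum_lA_{il}G^{(i)}_{lj}$ has $L^p$ norm at most $C_p(\sqrt h+N^{-c})$. The same bound holds for $\sum_j(|A_{ij}|^2-1/N)G^{(i)}_{jj}$.

The off-diagonal part of $Q_i$ consists of the martingale $\sum_j(\sum_{l<j}A_{il}G^{(i)}_{lj})A_{ji}$ and its mirror image. Its square function is at most the largest inner sum in modulus times $(\sum_j|A_{ij}|^2)^{1/2}$, and this last factor has bounded moments. By the Burkholder inequality, its $L^p$ norm is at most $C_pN^{1/(2p)}(\sqrt h+N^{-c})$.

Taking $p$ large shows that the following implication is overwhelming: if all entries of $G$ and of the $G^{(i)}$ have modulus at most 2, then $|Z_i|\le\psi$ and $|G_{ij}|\le\psi$ for all $i\ne j$. In that case (9)–(11) give $d\le2\sqrt\psi$.

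Now descend from $x+\mathrm i$ to $z$ along a grid of mesh $N^{-10}$, on which the implication holds simultaneously. At the start its hypothesis is trivially true, and $m$ is the nearer root because $|w-1/m|\ge1$. Suppose the hypothesis holds down to some level, with $\psi$ evaluated there. By Lipschitz continuity, $d\le3\sqrt\psi$ on the whole segment traversed.

The distance $\alpha$ between the roots decreases during the descent, and $w$ cannot change roots while $\alpha>6\sqrt\psi$. Hence $|w-m|\le9\sqrt\psi$. By (8), $G_{ii}=m+O(\sqrt\psi)$, and all entries of $G$ and $G^{(i)}$ have modulus at most $1+o(1)$. The hypothesis therefore holds at the next grid point.

We have obtained an overwhelming event $\Omega$ on which, for all indices,

$$|G_{ii}-m|\le C\sqrt\psi,\qquad|Z_i|\le\psi,\qquad|G^{(i)}_{jj}|\le2,\qquad|z+w_i|\ge\tfrac12 . \tag{13}$$

**A moment estimate.** Let $\theta$ be deterministic and satisfy

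$$\max(\eta+\mathrm{Im}\,m,\;8h\psi)\le\theta\le\alpha,\qquad \chi:=\chi_0\Big(1+\frac h\theta\Big)\to0,\quad\text{where }\chi_0=\frac{\tau}{\theta\alpha}+\frac h\alpha . \tag{14}$$

Put $U=d+\theta$ and $V=U(d+\alpha)$. Define $d_i,U_i,V_i$ in the same way from $w_i$, and write $P=P(w)$, $P_i=P(w_i)$. By (11),

$$|P|\le V\le6|P|+\theta\alpha .$$

On $\Omega$, (9) gives $|\Delta_i|\le2h(U_i+\psi)\le U_i/2$ for large $N$. Thus $V$ and $V_i$ are comparable there, and $|P-P_i|\le C(d_i+\alpha)|\Delta_i|$.

Let $\Omega_i\supset\Omega$ be the event on which the last two inequalities of (13) hold for the given $i$ and all $j$. It does not depend on row $i$. On it, orthogonality and the Ward identity give

$$\mathbb E_i|Z_i|^2\le C(\tau+h\,\mathrm{Im}\,w_i)\le C\Phi_i^2,\qquad\Phi_i^2:=\tau+hU_i\le\chi_0V_i . \tag{15}$$

Fix an even $q\ge2$, and let $\phi(u)=|u|^{q-2}\bar u$ and $\hat G_i=-1/(z+w_i)$. We multiply (10) by $\phi(P)$ and take expectations. The variable $1_{\Omega_i}\hat G_iZ_i\phi(P_i)$ has mean zero and may be added to the $i$th term. Since $G_{ii}=\hat G_i+G_{ii}\hat G_iZ_i$, the resulting term equals, on $\Omega$,

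$$G_{ii}\Delta_i\phi(P)-G_{ii}\hat G_iZ_i^2\phi(P)-\hat G_iZ_i[\phi(P)-\phi(P_i)] .$$

Its modulus is at most

$$C_q\Big[(|\Delta_i|+|Z_i|^2)V_i^{q-1}+|Z_i||\Delta_i|(d_i+\alpha)V_i^{q-2}\Big].$$

Insert $|\Delta_i|\le2h(\eta+\mathrm{Im}\,Q_i)$, enlarge $\Omega$ to $\Omega_i$, and apply $\mathbb E_i$. The positive quantity $\eta+\mathrm{Im}\,Q_i$ has conditional mean at most $U_i$, and is itself at most $U_i+|Z_i|$. By (15), the result is bounded by

$$C_qV_i^q\Big[\frac{\Phi_i^2}{V_i}+\frac{h\Phi_i}{V_i}+\frac{h\Phi_i^2}{U_iV_i}\Big]\le C_qV_i^q\,\chi_0\Big[1+\sqrt{\frac h\theta}+\frac h\theta\Big]\le 2C_q\chi V_i^q .$$

For the middle term we used $V_i\ge\theta\alpha$ and $h/\alpha\le\chi_0$.

All variables are bounded by powers of $N$, and $\chi,\theta,\alpha$ are bounded below by such powers. The complement of $\Omega$ is therefore negligible, and

$$\mathbb E|P|^q\le C_q\chi\big[\mathbb E|P|^q+(\theta\alpha)^q\big].$$

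As $\chi\to0$, the first term on the right can be absorbed. With $d\alpha\le3|P|$ this gives, for large $N$,

$$\mathbb E\,d^{\,q}\le C_q\,\chi\,\theta^q . \tag{16}$$

**Outside the spectrum.** For $\omega\le\kappa\le2C_0$, set

$$K=N\kappa^{3/2},\qquad D=K^{c/3},\qquad z=2+\kappa+\mathrm i\,\kappa D/K,\qquad\theta=hD^{-1/4}.$$

Then $D\to\infty$ uniformly in $\kappa$, and $D^3\le CN^c$. Also $h=\sqrt\kappa/D\le CN^{-c/3}$, so $z$ is in our domain. Moreover

$$\alpha\ge2\sqrt\kappa,\qquad\eta+\mathrm{Im}\,m\le \frac{C\eta}{\sqrt\kappa}=\frac{ChD^2}{K}=o(\theta),\qquad\psi=O(D^{-1/3}),$$

$$\chi\le C\big(\tau D^{5/4}/\kappa+D^{-1}\big)D^{1/4}=O(D^{-3/4}).$$

Thus (14) holds. An eigenvalue within $\eta$ of $2+\kappa$ forces $\mathrm{Im}\,w\ge h/2$, and hence $d\ge h/4$ by (11). By (16) with $q\ge24/c$, this has probability $O(D^{-q/4})=O(K^{-2})$.

The interval $[2+\kappa,2+2\kappa]$ is covered by $O(K)$ such windows. Summing over dyadic values of $\kappa$ gives a total probability $O(1/(N\omega^{3/2}))\to0$. Still larger eigenvalues are excluded by (5).

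**At the edge.** Take $z=2+\omega\zeta$ with $\mathrm{Re}\,\zeta<0<\mathrm{Im}\,\zeta$ fixed, and $\theta=\alpha\asymp\sqrt\omega$. Then (14) follows from (7). Equations (12) and (16), together with $m(z)=-1+\sqrt{\omega\zeta}+O(\omega)$, give

$$\omega^{-1/2}\,[\,w(2+\omega\zeta)+1\,]\to\sqrt\zeta\quad\text{in probability}. \tag{17}$$

The left side maps the upper half-plane analytically into itself. Its representing measure gives mass $1/(N\omega^{3/2})$ to each point $(\lambda_j-2)/\omega$. From any subsequence we can extract one along which (17) holds almost surely on a countable dense subset of the quadrant. For such functions this implies locally uniform convergence in the whole half-plane. It also implies vague convergence of the measures to $\pi^{-1}(-s)_+^{1/2}ds$. Collecting these results, we have proved the following.

**Proposition 1.** *Let the entries of $A$ be bounded by $N^{-c}$, and assume (6) and (7). Then (13) holds with overwhelming probability, (17) holds locally uniformly for $\mathrm{Im}\,\zeta>0$, and $\mathcal N_A(2+\omega)=0$ with probability tending to one. For every real $s$,*

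$$\frac{\mathcal N_A(2+s\omega)}{N\omega^{3/2}}\to\frac2{3\pi}(-s)_+^{3/2}\quad\text{in probability}.$$

## III. The effect of large entries

We begin with a deterministic comparison. Let $A$ and $B$ be self-adjoint, and let the nonzero entries of $B$ be $B_1,\dots,B_r$ and their conjugates, located at $r$ disjoint pairs of indices. Let $S$ be the set of these $2r$ indices and $\Pi:\mathbb F^S\to\mathbb F^N$ the inclusion. The restriction $B_S$ has eigenvalues $\pm|B_l|$.

For real $x$ outside the spectrum of $A$, put $R=(x-A)^{-1}$. We count the negative eigenvalues, denoted by $n_-$, of

$$\begin{pmatrix}x-A&\Pi\\ \Pi^*&B_S^{-1}\end{pmatrix}$$

through each of its two Schur complements. This gives

$$\mathcal N_{A+B}(x)-\mathcal N_A(x)=n_-(B_S^{-1}-\Pi^*R\,\Pi)-r . \tag{18}$$

Let $y\ge1$, $0<\epsilon<1/(5y)$ and $G=G(x+\mathrm i\eta)$. Suppose that $|G_{ii}+1/y|\le\epsilon$ for $i\in S$, and define

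$$J=\#\{j:|\lambda_j(A)-x|\le\eta\}+\epsilon^{-2}\sum_{i\ne j\in S}|G_{ij}|^2 .$$

Consider unit vectors $v\in\mathbb F^S$ that are orthogonal to two families. The first consists of the eigenvectors of $A$ counted in $J$. The second consists of the eigenvectors of the off-diagonal parts of $(\mathrm{Re}\,G)_S$ and $(\mathrm{Im}\,G)_S$ with eigenvalues of modulus above $\epsilon$. These are at most $J$ linear conditions.

For $|u|\ge\eta$ we have

$$\Big|\frac1u-\frac u{u^2+\eta^2}\Big|\le\frac\eta{u^2+\eta^2}.$$

For the vectors considered, the spectral theorem then gives

$$|\langle v,(R+\mathrm{Re}\,G)v\rangle|\le\langle v,\mathrm{Im}\,G\,v\rangle\le2\epsilon,\qquad\text{hence}\qquad|\langle v,Rv\rangle-1/y|\le4\epsilon .$$

For $t>0$ we have $n_-(B_S^{-1}-t)=r+\#\{l:|B_l|>1/t\}$. With $y_\pm=(1/y\mp5\epsilon)^{-1}$, the min-max principle and (18) yield

$$\#\{l:|B_l|>y_+\}-J\le\mathcal N_{A+B}(x)-\mathcal N_A(x)\le\#\{l:|B_l|>y_-\}+J . \tag{19}$$

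This remains true if $x$ is an eigenvalue of $A$: use $R=(x'-A)^{-1}$ and let $x'\downarrow x$. In particular, (19) can be applied inside the spectrum.

We return to the ensemble (1). Let $N\to\infty$ along any sequence, and let $b=b_N\to\infty$ be such that

$$T_N(y):=M(N)\bar F(by)\le Cy^{-5}\quad(0<y\le1),\qquad T_N\to T . \tag{20}$$

The convergence is at the continuity points of a nonincreasing, right-continuous function $T$ on $(0,\infty)$. We allow $T(\infty)>0$. The number $L(y)$ of pairs $i<j$ with $|X_{ij}|>by$ is binomial, so at continuity points

$$\mathbb E(1-f)^{L(y)}=[1-f\bar F(by)]^{N(N-1)/2}\to e^{-T(y)} . \tag{21}$$

Set $\delta=n^{-1/20}$, and call $X_{ij}$ *large* if $|X_{ij}|>b\delta$. By (20), its probability $p$ of being large satisfies $Np\le Cn^{-3/4}$. With probability tending to one, no $X_{ii}$ is large. The expected number of large pairs is $O(kn^{1/4})$. The expected number sharing an index with another large pair is at most $N^3p^2=O(kn^{-1/2})$.

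Let $X'$ have the law of $X$ conditioned on $|X|\le b\delta$. Replace every large variable by an independent copy of $X'$. The resulting matrix $H'$ is the ensemble (1) built from $X'$, and it is independent of the positions of the large variables. We have

$$H/b=H'/b+B+\big(\text{a matrix of rank }o_P(k)\big), \tag{22}$$

where $B$ has entries $(H_{ij}-H'_{ij})/b\ne0$ at the isolated large pairs. For fixed $y>0$, the number of $|B_l|$ above $y$ lies between $L(y+\delta)-o_P(k)$ and $L(y-\delta)$.

**When the large entries dominate.** Suppose that

$$N\big|\mathbb E[X;|X|\le b]\big|=o(b),\qquad N\,\mathbb E[|X|^2;|X|\le b]=o(b^2). \tag{23}$$

Lowering the cutoff to $b\delta$ changes the first expression by at most $Nbp=o(b)$. Hence $\|\mathbb EH'\|=o(b)$, and (5) gives $\|H'\|=o_P(b)$. For $y>\epsilon>0$, the Weyl inequalities imply

$$L(y+\epsilon)-o_P(k)\le\mathcal N_H(by)\le L(y-\epsilon)+o_P(k).$$

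For $y<0$ they give $\mathcal N_H(by)=N-o_P(N)$. From (3) and (21) we conclude that, at continuity points,

$$\mathbb P(\Lambda\le by)\to\begin{cases}e^{-T(y)},&y>0,\\0,&y<0.\end{cases} \tag{24}$$

**When they compete with the semicircle.** Suppose instead that the variance is finite and $b=\sqrt N$. The variance $\sigma^2$ of $X'$ tends to 1, and

$$\|\mathbb EH'\|/\sqrt N\le C\sqrt N\,|\mathbb EX'|\le C\,\mathbb E[|X|^2;|X|>\sqrt N]+CNp\to0 .$$

The matrix $A=(H'-\mathbb EH')/(\sigma\sqrt N)$ has entries $O(\delta)$ and satisfies (6) with $\tau=C\delta^2$. Since $n=N^{1-a+o(1)}$, Proposition 1 applies with $\omega=\delta$ and a small $c$.

By (22), up to $o_P(k)$ the count $\mathcal N_H(x\sqrt N)$ lies between the two numbers $\mathcal N_{A+B/\sigma}(x_\pm)$, where

$$x_\pm=\big(x\pm\|\mathbb EH'\|/\sqrt N\big)/\sigma .$$

The set $S$ is independent of $A$, and it contains two given indices with probability at most $p+(Np)^2$. Averaging over $S$ and using the Ward identity,

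$$\mathbb E\Big[\sum_{i\ne j\in S}|G_{ij}|^2\;\Big|\;A\Big]\le Ckn^{-1/2}\,\frac{\mathrm{Im}\,w}{\eta}. \tag{25}$$

Take $x=y+1/y$ with $y>1$, so that $m(x)=-1/y$. We apply (19) to $A$ and $B/\sigma$ at $x_\pm$, with $\eta=N^{-1/2}$. Its hypothesis follows from (13). With probability tending to one, the spectrum of $A$ lies below $2+\delta$. Then $\mathcal N_A(x_\pm)=0$ and $\mathrm{Im}\,w/\eta=O(1)$, so $J=o_P(k)$ by (25). Thus, for every small $\epsilon$, $\mathcal N_H(x\sqrt N)$ lies between $L(y+\epsilon)$ and $L(y-\epsilon)$ up to $o_P(k)$.

For $x<2$, Proposition 1 shows that $\mathcal N_A(x_\pm)$ is at least of order $N\delta^{3/2}$. This is much larger than $kn^{1/4}$, which bounds the order of the rank of $B$. Consequently, at continuity points,

$$\mathbb P(\Lambda\le x\sqrt N)\to\begin{cases}e^{-T(y)},&x=y+1/y,\ y>1,\\0,&x<2.\end{cases} \tag{26}$$

This law has an atom of mass $e^{-T(1)}$ at its left endpoint 2.

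**The edge scale.** If $g$ is bounded, then $\bar F(x)\le x^{-\gamma+o(1)}$ and the variance is finite. The bound in (20) holds with $b=\sqrt N$. This follows from Potter's bounds for $M$ when $y\sqrt N$ is large, and from $M(N)\le N^2$ otherwise.

Assume now that $g\to\ell\in[0,\infty)$ and $f\to0$. Then $T(y)=\ell y^{-\gamma}$, and $L(y)/k\to\ell y^{-\gamma}$ in probability. Integrating the tail bound gives

$$\sqrt N\,|\mathbb EX'|+|1-\sigma^2|\le n^{-1+o(1)}\delta^{-3}=o(n^{-2/3}),\qquad N^{-1}\mathbb E|X'|^4\le n^{-1+o(1)}.$$

Proposition 1 therefore applies with $\omega=n^{-2/3}$, for which $N\omega^{3/2}=k\to\infty$.

For $x=2+s\omega$ we have $x_\pm=x+o(\omega)$. Apply (19) with $y=1$ and $\eta=\epsilon\omega$. By Proposition 1, at most $(C_s\epsilon+o_P(1))k$ eigenvalues of $A$ are within $\eta$ of $x_\pm$. Also $\mathrm{Im}\,w/\eta=O_P(n^{1/3})$, so (25) gives $J\le(C_s\epsilon+o_P(1))k$. Letting $\epsilon\to0$ after $N\to\infty$, we obtain

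$$f\,\mathcal N_H\big(\sqrt N(2+sn^{-2/3})\big)\to\ell+\frac2{3\pi}(-s)_+^{3/2}\quad\text{in probability}. \tag{27}$$

The section is summarized as follows.

**Proposition 2.** *Assume (20) along a sequence of values of $N$. Then (23) implies (24), while finite variance and $b=\sqrt N$ imply (26). If $g\to\ell<\infty$ and $f\to0$, then (27) holds.*

## IV. From Weibull to Fréchet

We first derive the three limits, and then show that they are the only ones.

Suppose that $g\to0$. If $f\to0$, (3) and (27) show that $n^{2/3}(\Lambda/\sqrt N-2)$ has the limit law $\hat e_\beta(s,0)$. If $f_\infty>0$, the condition is $x^4\bar F(x)\to0$. The theorem of Lee and Yin then gives convergence in law of the count in (3), and the limit is $\hat e_\beta(s,f_\infty)$.

If $g\to\ell\in(0,\infty)$, then (26) applies with $T(y)=\ell y^{-\gamma}$.

Suppose next that $g$ is unbounded. Then $\nu=\sup\{t\ge0:\mathbb E|X|^t<\infty\}$ is at most $\gamma$. Since $2<\gamma\le4$, we can fix

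$$\nu<\rho'<\rho<\min\{5,\ \tfrac\gamma2\max(1,\nu)\},\qquad\rho'\ne\gamma .$$

Call $b\ge1$ a *peak* if

$$x^\rho\bar F(x)\le2b^\rho\bar F(b)\qquad\text{for all }0<x\le b. \tag{28}$$

Let $b\to\infty$ through peaks with $g(b)\to\infty$. Given $t>0$, choose $N$ so that $M(N)\bar F(b)\to t$, which is possible because $M(N+1)/M(N)\to1$. Then (28) gives the bound in (20). It also gives, with $M=M(N)=N^{\gamma/2+o(1)}$,

$$b^\rho\ge M/C,\qquad \mathbb E[|X|^l;|X|\le b]\le Cb^lM^{-\min(1,\,l/\rho)}\log M\quad(l=1,2). \tag{29}$$

The second inequality follows by integrating $\bar F(by)\le\min(1,Cy^{-\rho}/M)$. In addition $N=o(b^2)$, because $M(b^2)/M(N)\sim g(b)/t\to\infty$.

These facts imply both conditions in (23).

- *Second moment.* If $\nu\le2$, then $\rho<\gamma$, and (29) with $l=2$ suffices. If $\nu>2$, the variance is finite and $N=o(b^2)$ suffices.
- *Mean.* If $\nu\le1$, then $\rho<\gamma/2$, and (29) with $l=1$ suffices. If $\nu>1$, centering gives $|\mathbb E[X;|X|\le b]|\le b^{1-\nu+o(1)}$. This suffices because $b^\nu\ge N^{\nu\gamma/(2\rho)+o(1)}$ and $\nu\gamma>2\rho$.

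Hence, whenever $\bar F(by)/\bar F(b)\to T_*(y)$ at continuity points along such peaks, (24) holds with

$$T=t\,T_*\qquad\text{for every }t>0 . \tag{30}$$

If $g\to\infty$ and $\bar F$ is regularly varying of index $-\mu<0$, then $\nu=\mu$ and all large $b$ are peaks. Equation (30) with $t=1$ gives the Fréchet law $\exp(-y^{-\mu})$.

**The converse.** Assume that $(\Lambda-u_N)/v_N$, with $v_N>0$, converges to a nondegenerate law $\Psi$. Suppose also that, along some sequence, $\Lambda/b$ converges in law to a nonconstant $Y$ with values in $[0,\infty]$. Then:

$(*)$ If $Y$ is almost surely finite, its law has the type of $\Psi$. Otherwise $\Psi$ has an atom of mass at least $\mathbb P(Y<\infty)$.

The first assertion is the convergence of types theorem. In the second case $v_N/b\to\infty$, since a bounded subsequence would force $\mathbb P(Y=\infty)$ to be 0 or 1. Each event $|\Lambda/b|\le R$ then confines $(\Lambda-u_N)/v_N$ to a shrinking interval about $-u_N/v_N$. By tightness these centers converge along a subsequence, and letting $R\to\infty$ gives the atom.

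If $g\to0$ there is nothing to prove. Two cases remain.

*First case: $0<\limsup g<\infty$.* Take any $x_j\to\infty$ with $\liminf g(x_j)>0$. By Helly's theorem, along a subsequence $g(x_jy)\to g_*(y)$ at continuity points. The function $g_*$ is bounded and is positive on $(0,1)$, and $y^{-\gamma}g_*(y)$ is nonincreasing and right-continuous.

For $u>0$, choose $N=\lfloor u^2x_j^2\rfloor$. Then (26) holds with $T(y)=y^{-\gamma}g_*(uy)$. If $g_*(u)>0$, this law is proper and nondegenerate, with mass $e^{-g_*(u)}$ at its left endpoint. By $(*)$ that mass is determined by $\Psi$. So $g_*$ equals a constant $\ell>0$, depending only on $\Psi$, on an interval $(0,u_0)$, and it vanishes beyond.

If $u_0$ were finite, the law obtained for $u<u_0$ would have mass $1-\exp[-\ell(u/u_0)^\gamma]$ at its right endpoint. This depends on $u$, contradicting $(*)$. Therefore $g_*\equiv\ell$, and by monotonicity the convergence is locally uniform.

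It follows that the set $\{g\ge\ell/2\}$ is unbounded, and that $g(xy)\to\ell$ locally uniformly in $y$ as $x\to\infty$ within it. Every sufficiently large member $x$ thus has $2x$ in the set. Iterating the doubling gives $g\to\ell$.

*Second case: $g$ is unbounded.* We first construct peaks at which $g\to\infty$. Take $x_j\to\infty$ with $g(x_j)\to\infty$. Choose $b_j\le x_j$ at which $x^{\rho'}\bar F(x)$ is at least half its supremum over $(0,x_j]$. This supremum diverges because $\rho'>\nu$, so $b_j\to\infty$. The $b_j$ satisfy (28) with $\rho'$, and hence with $\rho$.

Write $g(x)$ as the product of $x^{\rho'}\bar F(x)$ and $M(x^2)x^{-\rho'}$. If $\rho'<\gamma$, both factors diverge at $b_j$. If $\rho'>\gamma$, Potter's bounds give $g(b_j)\ge g(x_j)/4$ for large $j$. In either case $g(b_j)\to\infty$.

Now take any sequence of peaks $b\to\infty$ with $g(b)\to\infty$, and any Helly limit $T_*$ of $\bar F(by)/\bar F(b)$. We have $1\le T_*(y)\le2y^{-\rho}$ for $y<1$, and $T_*(y)\le1$ for $y>1$. If $T_*(\infty)>0$, then (30) and $(*)$ give $\Psi$ an atom of mass at least $e^{-tT_*(\infty)}$ for every $t>0$. This would make $\Psi$ degenerate, so $T_*(\infty)=0$.

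By $(*)$, all positive powers of the nondegenerate distribution function $e^{-T_*}$ on $[0,\infty)$ have the type of $\Psi$. It is therefore max-stable. Among the three extremal types only Fréchet has support bounded below, and here the left endpoint is 0 because $T_*$ is finite. The bounds on either side of $y=1$ fix the scale. Hence $T_*(y)=y^{-\mu}$, with $\mu>0$ determined by $\Psi$. The sequence $b_j$ constructed above shows that $\mu\le\rho'<\rho$. In particular, $\Psi$ has no atoms.

Next, $g$ cannot have a finite positive limit along peaks $b\to\infty$. If $\nu\le2$, this is because $\rho<\gamma$ and $g(b)\ge M(b^2)b^{-\rho}/C\to\infty$. If $\nu>2$, suppose such peaks exist and take $N=\lfloor b^2/4\rfloor$. By (28), condition (20) holds along a subsequence on the scale $\sqrt N$, with $0<T(1)<\infty$. The limit (26) is then nonconstant and has an atom at 2. Either alternative in $(*)$ gives $\Psi$ an atom, a contradiction.

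Let $\mathcal P$ be the unbounded set of peaks with $g\ge1$. We have shown that, as $b\to\infty$ in $\mathcal P$,

$$g(b)\to\infty,\qquad\bar F(by)/\bar F(b)\to y^{-\mu}\quad\text{locally uniformly in }y>0 . \tag{31}$$

For large $b\in\mathcal P$, (31) and $\mu<\rho$ show that $x^\rho\bar F(x)$ is larger at $2b$ than at $b$. They also show that on $[b,2b]$ it is at most twice its value at $2b$. So $2b$ is a peak. Moreover $g(2b)\sim2^{\gamma-\mu}g(b)$ exceeds 1, and thus $2b\in\mathcal P$.

Therefore (31) holds along a full sequence $2^jb$. This means that $g\to\infty$ and that $\bar F$ is regularly varying of index $-\mu$, which completes the converse.

One further fact follows from the sequences just constructed, without assuming that $\Psi$ exists. In the first case, $u=1/2$ gives a nondegenerate subsequential limit for $\Lambda/\sqrt N$. In the second, (30) shows that $\mathbb P(\Lambda>b_j/2)$ stays bounded away from zero along a subsequence with $N=o(b_j^2)$. So $\Lambda/\sqrt N\to2$ in probability is possible only if $g\to0$.

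We have arrived at the classification.

**Theorem 1.** *Let $H$ and $f$ satisfy (1), (2) and the accompanying assumptions of Sec. I, including the restriction on $\beta$ and $\mathbb EX^2$ when $f_\infty>0$. Put $g(x)=\frac12x^4f(x^2)\,\mathbb P(|X|>x)$. There are constants $u_N$ and $v_N>0$ such that $(\Lambda-u_N)/v_N$ has a nondegenerate limit law if and only if one of the following three conditions holds.*

**(W)** *$g(x)\to0$. In this case*

$$\mathbb P\Big((Nf)^{2/3}\big(\Lambda/\sqrt N-2\big)\le s\Big)\to\hat e_\beta(s,f_\infty),$$

*which is TW for $f_\infty=1$ and Weibull for $f_\infty=0$.*

**(C)** *$g(x)\to\ell\in(0,\infty)$. In this case $\Lambda/\sqrt N$ converges to the law on $[2,\infty)$ given by*

$$\lim\mathbb P\big(\Lambda/\sqrt N\le y+1/y\big)=\exp\big(-\ell\,y^{-(4-2a)}\big),\qquad y>1 .$$

**(F)** *$g(x)\to\infty$ and $\bar F$ is regularly varying of index $-\mu$, with $0<\mu\le4-2a$. In this case, if $M(N)\bar F(b_N)\to1$,*

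$$\mathbb P(\Lambda\le b_Ny)\to\exp(-y^{-\mu}),\qquad y>0 .$$

*Moreover, $\Lambda/\sqrt N\to2$ in probability if and only if (W) holds. In case (C) with $f\to0$, the atom at 2 has a Weibull profile:*

$$\mathbb P\Big((Nf)^{2/3}\big(\Lambda/\sqrt N-2\big)\le s\Big)\to e^{-\ell}\,\hat e_\beta(s,0).$$

The last formula is (27) inserted in (3).

For $f=N^{-a}$ with $0<a<1$ and $\bar F(x)\sim Cx^{-\mu}$, the law is Weibull above the line $\mu=4-2a$, of type (C) on it, and Fréchet below it. A matrix with $2<\mu<4$ thus has a Fréchet largest eigenvalue, while its largest survivor follows the Weibull law of [4] as soon as $a>2-\mu/2$.

## V. Disorder in incomplete spectra

Finally we combine thinning with the other deformation of [4]. The matrix is replaced by $H\sqrt{\bar\xi/\xi}$, where $\xi>0$ has mean $\bar\xi$ and is independent of $H$ and of the thinning. Suppose that, for some positive $\varsigma=\varsigma_N\to0$,

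$$Y_N=(\xi/\bar\xi-1)/\varsigma\ \text{ converges in law to a standard normal},\qquad\varsigma\, n^{2/3}\to\lambda\in[0,\infty]. \tag{32}$$

The largest survivor is now $\tilde\Lambda=\Lambda\sqrt{\bar\xi/\xi}$. Put $v_N=n^{-2/3}$ if $\lambda<\infty$, and $v_N=\varsigma$ otherwise.

Under (W), $S_N=n^{2/3}(\Lambda/\sqrt N-2)$ converges in law and is independent of $Y_N$. Expanding the square root,

$$\tilde\Lambda/\sqrt N-2=n^{-2/3}S_N-\varsigma Y_N+o_P(v_N).$$

Conversely, if $(\tilde\Lambda/\sqrt N-2)/v_N$ converges in law, then $\Lambda/\sqrt N\to2$ in probability, and Theorem 1 forces (W). This proves the following.

**Theorem 2.** *Under the assumptions of Theorem 1 and (32), $(\tilde\Lambda/\sqrt N-2)/v_N$ converges in law if and only if $g(x)\to0$. Its limiting distribution function is then*

$$\begin{cases}\hat e_\beta(s,f_\infty),&\lambda=0,\\[4pt] \displaystyle\frac1{\sqrt{2\pi}}\int_{-\infty}^\infty e^{-t^2/2}\,\hat e_\beta(s-\lambda t,f_\infty)\,dt,&0<\lambda<\infty,\\[10pt] \displaystyle\frac1{\sqrt{2\pi}}\int_{-\infty}^se^{-t^2/2}\,dt,&\lambda=\infty .\end{cases}$$

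For $f=N^{-a}$ and $\varsigma=N^{-\vartheta}$, the crossover is at $\vartheta=\frac23(1-a)$. The value $2/3$ found in [4] is the case $a=0$.

## VI. Conclusion

Under the assumptions of Sec. I, the largest eigenvalue of an incomplete Wigner spectrum has a complete list of limit laws, and each domain of attraction is described by the tail of a single entry. The transition from TW to Weibull is universal exactly when $x^4f(x^2)\mathbb P(|X|>x)\to0$, and the same condition governs the competition with Gaussian disorder. Outside this class only the Fréchet law and its critical deformation occur. The Gumbel law never does.

We have not treated the endpoint $a=1$, where the number of survivors grows more slowly than any power of $N$. Nor is the limit in case (W) claimed for quaternion entries with $f_\infty>0$, which would require a quaternion version of [9].
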